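# A SHORT PROOF OF ASYMPTOTIC MINIMAXITY OF KERNEL-BASED TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ermakov's theorem on signal detection in Gaussian white noise of level $\epsilon$. The theorem says that the test based on the weighted $L_2$-norm of a kernel estimator is asymptotically minimax against all signals whose smoothed version has squared norm above $\rho_\epsilon$, and it gives the exact asymptotics of the type II error. As in the original, the kernel is bounded, even, compactly supported and of unit integral, the weights are positive and continuous, the bandwidth $h$ tends to zero, and $\rho_\epsilon\asymp\epsilon^2h^{-1/2}$. The upper and lower bounds are both read off from one Laplace transform. The argument also covers smooth parametric hypotheses with a sufficiently accurate estimator. It covers Sobolev balls of integer order for smooth kernels, under a condition on the radius whose constant differs from the original one.

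**Mathematics Subject Classification.** 62G10, 62G20.

**Keywords and phrases.** Kernel-based tests, signal detection, asymptotic minimaxity, second moment method.

## 1. Introduction

Let a signal $S\in L_2(0,1)$ be observed in Gaussian white noise,
$$dY_\epsilon(t)=S(t)\,dt+\epsilon q(t)\,dw(t),\qquad t\in[0,1],\tag{1.1}$$
and let the hypothesis be $S=0$. Following Bickel and Rosenblatt [2], one rejects it for large values of
$$T(h,Y_\epsilon)=\int_0^1\Big(\int_0^1K_h(t-s)\,dY_\epsilon(s)\Big)^2r(t)\,dt,\qquad K_h(t)=\frac1hK\Big(\frac th\Big).\tag{1.2}$$
Throughout, $K$ is bounded and even, vanishes outside $[-1,1]$ and has integral one. The weights $q,r$ are positive and continuous on $[0,1]$, and are set equal to zero elsewhere.

Write $T(h,S)$ for (1.2) with $S(s)\,ds$ in place of $dY_\epsilon(s)$. Given a bandwidth $h=h_\epsilon$ and $\rho=\rho_\epsilon>0$, the alternatives are
$$\Im_\epsilon=\{S\in L_2(0,1):T(h,S)>\rho\}.\tag{1.3}$$

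For a test $U$, possibly randomized, put
$$\alpha(U)=E_0U,\qquad \beta(U,S)=E_S(1-U),\qquad \beta(U,\Im)=\sup_{S\in\Im}\beta(U,S).$$
Fix $0<\alpha<1$. Tests $L_\epsilon$ with $\alpha(L_\epsilon)\to\alpha$ are *asymptotically minimax* for $\Im_\epsilon$ if
$$\liminf_{\epsilon\to0}\big(\beta(U_\epsilon,\Im_\epsilon)-\beta(L_\epsilon,\Im_\epsilon)\big)\ge0\quad\text{whenever}\quad\limsup_{\epsilon\to0}\alpha(U_\epsilon)\le\alpha .$$

Ermakov [5] showed that (1.2) generates such tests when $h\to0$, $\rho\to0$ and $\rho\asymp\epsilon^2h^{-1/2}$. His upper bound rests on a martingale central limit theorem. For the lower bound he conditions a Gaussian prior on $\Im_\epsilon$, computes the Bayes statistic, and compares it with (1.2) through an operator expansion. In the periodic case with constant weights, (1.2) is diagonal in the Fourier basis (see Ermakov [6]).

For diagonal quadratic statistics there are two standard routes to sharp minimaxity.

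- The first uses a Gaussian prior (see Ermakov [4] and the exposition in Ji and Nussbaum [10, Sect. 2]). It needs normal limits under the hypothesis, the alternatives and the mixture, together with concentration and truncation of the prior.
- The second uses symmetric two-point priors (see Ingster and Suslina [8], Ingster, Sapatinas and Suslina [7, Sect. 3 and Thm. 4.1]). Besides the analysis of the test statistic, it needs a stochastic expansion of the Bayes log-likelihood ratio.

In our proof the analysis of the test statistic also yields the lower bound. Let $Z$ and $m(S)$ be the standardized versions of $T(h,Y_\epsilon)$ and $T(h,S)$. A Gaussian integral gives
$$\log E_Se^{tZ}=t^2/2+t\,m(S)+o(1+m(S)),$$
and this determines the limiting error probabilities of the test. Now let $\Lambda$ be the likelihood ratio of a suitable random-sign prior on the surface $m(S)=v$, and let $\ell=e^{vZ-v^2/2}$. Then
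$$E_0(\Lambda-\ell)^2=E_0\Lambda^2-2E_0\Lambda\ell+E_0\ell^2\le e^{v^2}-2e^{v^2}+e^{v^2}+o(1).$$
The first term is a product of hyperbolic cosines, and the other two are values of the same Laplace transform. So thresholding $Z$ is asymptotically the Neyman–Pearson test. The likelihood ratio is never expanded, and the prior needs no conditioning or concentration estimate.

The ingredients have earlier sources. Reduction by singular values, the two-point prior and the formula for $E_0\Lambda^2$ are standard (see [7, 8]). Identifying a likelihood ratio by matching its second moment is the idea of Janson's method [9], used for Gaussian matrix models by Banerjee and Ma [1]. Moitra and Wein [11] use a matching second moment to certify that a given test is optimal. Our contribution is to apply this idea to (1.2), where one formula supplies both bounds.

The proof uses three classical facts: the Schmidt expansion of a square-integrable kernel, the Cameron–Martin formula, and Curtiss's theorem [3]. The last says that if moment generating functions converge near zero to that of some law, then the distributions converge weakly to that law. No result of [5] is used.

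The main theorem is stated in Section 2 and proved completely in Section 4. Its Sobolev and parametric versions are stated in Sections 2 and 3 and proved in Section 5. The regression and density models of [5] are not treated.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and $\bar K_h$ for the operator on this space with kernel $K_h(t-s)$. By Young's inequality $\|\bar K_h\|\le\int|K|$. The letters $c,C$ denote positive constants, $\chi$ denotes an indicator, and $\Phi$ is the standard normal distribution function.

## 2. Main results

### 2.1. Nonparametric signal detection

Let $\Phi(x_\alpha)=1-\alpha$ and $K_2=K*K$, and put
$$d_\epsilon=\frac{\epsilon^2}{h}\int_0^1r(t)\int_{-1}^1K^2(z)q^2(t-zh)\,dz\,dt,\qquad \sigma^2=2\int_{-2}^2K_2^2(x)\,dx\int_0^1q^4(t)r^2(t)\,dt .$$
The standardized quantities are
$$Z=\frac{h^{1/2}}{\epsilon^2\sigma}\big(T(h,Y_\epsilon)-d_\epsilon\big),\qquad m(S)=\frac{h^{1/2}}{\epsilon^2\sigma}T(h,S),\qquad u_\epsilon=\frac{h^{1/2}}{\epsilon^2\sigma}\rho .$$
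Thus $\Im_\epsilon=\{S:m(S)>u_\epsilon\}$.

**Theorem 2.1** (Ermakov [5, Thm. 2.1.1]). *Let $h\to0$ as $\epsilon\to0$, and let*
$$0<\liminf u_\epsilon\le\limsup u_\epsilon<\infty.\tag{2.1}$$
*Then the tests $L_\epsilon=\chi\{Z>x_\alpha\}$ satisfy $\alpha(L_\epsilon)\to\alpha$, are asymptotically minimax for $\Im_\epsilon$, and*
$$\beta(L_\epsilon,\Im_\epsilon)=\Phi(x_\alpha-u_\epsilon)(1+o(1)).\tag{2.2}$$
*Moreover, for all signals $S_\epsilon$ with $T(h,S_\epsilon)=\rho(1+o(1))$,*
$$\beta(L_\epsilon,S_\epsilon)=\Phi(x_\alpha-u_\epsilon)(1+o(1)).\tag{2.3}$$

**Remark 2.1.** The further assumption $\epsilon^2h^{-1/2}\to0$ of [5] is not needed. To have size at most $\alpha$ for every $\epsilon$, replace $x_\alpha$ in $L_\epsilon$ by the $(1-\alpha)$-quantile of $Z$ under the hypothesis. This quantile tends to $x_\alpha$, and the proof is unchanged.

### 2.2. Alternatives in a Sobolev ball

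For an integer $k\ge1$ let $W_2^{(k)}(B)=\{S:\|S\|^2+\|S^{(k)}\|^2<B\}$. We use the following assumption.

**A.** The derivative $K^{(k-1)}$ exists and is Lipschitz on the real line, and
$$\limsup_{\epsilon\to0}\ 2\sigma^{-2}\rho h^{-2k}\int_{-1}^1(K^{(k)})^2\int_0^1q^4r<B.\tag{2.4}$$

**Theorem 2.2.** *Under A and the assumptions of Theorem 2.1, the tests $L_\epsilon$ are asymptotically minimax for $\Im_\epsilon\cap W_2^{(k)}(B)$, and (2.2) holds for these sets.*

**Remark 2.2.** Theorem 2.1.2 of [5] has $\int q^2r$ where (2.4) has $\sigma^{-2}\int q^4r$. Multiplying $r$ and $\rho$ by a common factor changes neither the test nor the alternatives, and leaves (2.4) unchanged. It multiplies the left side of the condition in [5] by the square of that factor, so a normalization appears to be missing there. We do not claim the statement with the constant printed in [5].

## 3. Main results. Parametric hypothesis

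Let $\Theta\subset\mathbb R^l$ be compact. The hypothesis is now $S\in\{S_\theta:\theta\in\Theta\}\subset L_2(0,1)$, and the alternatives are
$$\Im_\epsilon(\Theta)=\Big\{S:\inf_{\theta\in\Theta}T(h,S-S_\theta)>\rho\Big\}.$$
Given an estimator $\hat\theta=\hat\theta_\epsilon\in\Theta$, let $\hat Z$ be the statistic $Z$ computed from $dY_\epsilon-S_{\hat\theta}\,dt$. Put $\hat L_\epsilon=\chi\{\hat Z>x_\alpha\}$. We use two assumptions.

**D1.** There are $\omega>0$ and functions $\dot S_{\theta,i}$, $1\le i\le l$, with $\|\dot S_{\theta,i}\|\le C$, such that for all $\theta,\theta'\in\Theta$
$$\Big\|S_{\theta'}-S_\theta-\sum_i(\theta_i'-\theta_i)\dot S_{\theta,i}\Big\|^2\le C|\theta'-\theta|^{2+\omega}.$$

**D2.** There is a map $\bar\theta:L_2(0,1)\to\Theta$ with $\bar\theta(S_\theta)=\theta$ such that, with $M=T(h,S-S_{\bar\theta(S)})+\rho$,
$$|\hat\theta-\bar\theta(S)|^2=o_P(M),\qquad|\hat\theta-\bar\theta(S)|^{2+\omega}=o_P(h^{1/2}M)$$
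under $P_S$, uniformly in $S$, as $\epsilon\to0$.

Assumption D1 restates D2 and D3 of [5]. Assumption D2 is weaker than D4 of [5], where $M$ lacks the term $\rho$. Under the assumptions of Theorem 2.1, the two estimates in D2 hold whenever $\hat\theta-\bar\theta(S)=O_P(\epsilon)$ uniformly in $S$.

**Theorem 3.1** (cf. [5, Thm. 3.1]). *Assume D1, D2 and the assumptions of Theorem 2.1. Then $E_{S_\theta}\hat L_\epsilon\to\alpha$ uniformly in $\theta$. For each $\theta_0\in\Theta$, the tests $\hat L_\epsilon$ are asymptotically minimax for testing $S=S_{\theta_0}$ against $\Im_\epsilon(\Theta)$, and (2.2) holds for these tests and sets. Relation (2.3) holds for $\hat L_\epsilon$ whenever $T(h,S_\epsilon-S_{\bar\theta(S_\epsilon)})=\rho(1+o(1))$.*

*Suppose also that A holds and that $\theta\mapsto S_\theta^{(k)}$ is continuous into $L_2(0,1)$. Then minimaxity and (2.2) hold for the sets*
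$$\{S\in\Im_\epsilon(\Theta):S-S_{\tilde\theta}\in W_2^{(k)}(B)\},$$
*where $\tilde\theta$ minimizes $T(h,S-S_\theta)$ over $\Theta$.*

## 4. Proof of Theorem 2.1

By (2.1), it is enough to argue along sequences $\epsilon\to0$ for which $u_\epsilon\to u\in(0,\infty)$.

**Lemma 4.1.** *There are orthonormal functions $\phi_j$ and summable numbers $a_j>0$, depending on $h$, such that*
$$Z=\sum_ja_j(X_j^2-1),\qquad m(S)=\sum_ja_js_j^2,\tag{4.1}$$
*where $s_j=\epsilon^{-1}\langle S/q,\phi_j\rangle$ and, under $P_S$, the $X_j$ are independent $N(s_j,1)$ variables. Moreover,*
$$\max_ja_j=O(h^{1/2}),\qquad\sum_ja_j^2\to\tfrac12.\tag{4.2}$$

The lemma is proved at the end of this section.

For $X\sim N(s,1)$ and $|y|\le1/4$, completing the square gives
$$\log Ee^{y(X^2-1)}=-y-\tfrac12\log(1-2y)+\frac{ys^2}{1-2y}=y^2+ys^2+O(|y|^3+y^2s^2).$$
Put $y=ta_j$ and sum over $j$, which monotone convergence permits since $\sum a_j<\infty$. By (4.1) and (4.2), for each fixed real $t$,
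$$\log E_Se^{tZ}=\frac{t^2}2+t\,m(S)+o(1+m(S))\quad\text{uniformly in }S.\tag{4.3}$$

**Upper bound.** If $m(S_\epsilon)\to m<\infty$, then (4.3) and Curtiss's theorem show that $Z$ converges in law to $N(m,1)$. If $m(S_\epsilon)\to\infty$, then Markov's inequality and (4.3) give
$$P_{S_\epsilon}\big(Z\le m(S_\epsilon)/2\big)\le e^{m(S_\epsilon)/2}E_{S_\epsilon}e^{-Z}\to0.\tag{4.4}$$
Hence
$$\beta(L_\epsilon,S_\epsilon)\to\Phi(x_\alpha-m)\quad\text{whenever }m(S_\epsilon)\to m\in[0,\infty].\tag{4.5}$$
The cases $S_\epsilon=0$ and $m=u$ give $\alpha(L_\epsilon)\to\alpha$ and (2.3). Now choose $S_\epsilon\in\Im_\epsilon$ attaining $\beta(L_\epsilon,\Im_\epsilon)$ up to $o(1)$. Every limit point of $m(S_\epsilon)$ is at least $u$, so
$$\limsup\beta(L_\epsilon,\Im_\epsilon)\le\Phi(x_\alpha-u).\tag{4.6}$$

**Lower bound.** Fix $v>u$, let $\eta_j$ be independent symmetric signs, and let $\mu$ be the law of
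$$\tilde S=\epsilon q\sum_j\eta_jb_j\phi_j,\qquad b_j^2=\frac{v\,a_j}{\sum_ia_i^2}.\tag{4.7}$$
For every choice of signs $m(\tilde S)=v$. So $\mu$ is carried by $\Im_\epsilon$ when $\epsilon$ is small. Put
$$\Lambda=\int\frac{dP_S}{dP_0}\,d\mu(S),\qquad\ell=e^{vZ-v^2/2}.$$

By the Cameron–Martin formula,
$$E_0\Big[\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big]=\exp\{\epsilon^{-2}\langle S/q,S'/q\rangle\}.$$
Averaging over two independent draws from $\mu$, and then applying (4.3) twice, we obtain
$$\begin{aligned}
E_0\Lambda^2&=\prod_j\cosh b_j^2\le\exp\Big\{\tfrac12\sum_jb_j^4\Big\}\to e^{v^2},\\
E_0\Lambda\ell&=e^{-v^2/2}\int E_Se^{vZ}\,d\mu(S)\to e^{v^2},\\
E_0\ell^2&=e^{-v^2}E_0e^{2vZ}\to e^{v^2}.
\end{aligned}$$
Therefore $E_0(\Lambda-\ell)^2\to0$.

Let $\limsup\alpha(U_\epsilon)\le\alpha$. The test $L_\epsilon$ rejects exactly when $\ell>\ell_\alpha:=e^{vx_\alpha-v^2/2}$, so $(L_\epsilon-U_\epsilon)(\ell-\ell_\alpha)\ge0$. Consequently
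$$\int\big(\beta(U_\epsilon,S)-\beta(L_\epsilon,S)\big)\,d\mu=E_0(L_\epsilon-U_\epsilon)\Lambda\ge\ell_\alpha\big(\alpha(L_\epsilon)-\alpha(U_\epsilon)\big)-E_0|\Lambda-\ell|\ge-o(1).$$
By (4.5), this gives
$$\liminf\int\beta(U_\epsilon,S)\,d\mu(S)\ge\Phi(x_\alpha-v).\tag{4.8}$$
The integral is at most $\beta(U_\epsilon,\Im_\epsilon)$. Letting $v\downarrow u$, we get $\liminf\beta(U_\epsilon,\Im_\epsilon)\ge\Phi(x_\alpha-u)$. With (4.6) this proves minimaxity, and the choice $U_\epsilon=L_\epsilon$ gives (2.2). ∎

*Proof of Lemma 4.1.* Take the Schmidt expansion in $L_2([0,1]^2)$,
$$A(t,s):=r^{1/2}(t)K_h(t-s)q(s)=\sum_j\lambda_j^{1/2}\psi_j(t)\phi_j(s),\tag{4.9}$$
where $\lambda_j>0$ and the systems $\{\psi_j\}$, $\{\phi_j\}$ are orthonormal. By (1.1), the variables $X_j=\epsilon^{-1}\int\phi_jq^{-1}dY_\epsilon$ are independent $N(s_j,1)$.

Integrate (4.9) in $s$ against $q^{-1}dY_\epsilon$ and against $q^{-1}S\,ds$. The Itô isometry and the Cauchy–Schwarz inequality justify doing so term by term. Parseval's identity then gives
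$$T(h,Y_\epsilon)=\epsilon^2\sum_j\lambda_jX_j^2,\qquad T(h,S)=\epsilon^2\sum_j\lambda_js_j^2,\qquad d_\epsilon=\epsilon^2\iint A^2=\epsilon^2\sum_j\lambda_j .$$
This is (4.1) with $a_j=h^{1/2}\lambda_j/\sigma$.

Since $q$, $r$ and $\|\bar K_h\|$ are bounded, $\lambda_j\le\|A\|^2\le C$. This is the first part of (4.2). Finally, $\sum\lambda_j^2$ is the integral of the squared kernel of $AA^*$. The substitutions $t'=t+hx$ and $s=t-hz$ give
$$\begin{aligned}
h\sum_j\lambda_j^2&=h\iint\Big(\int A(t,s)A(t',s)\,ds\Big)^2dt\,dt'\\
&=\int_0^1\!\int_{-2}^2r(t)r(t+hx)\Big(\int_{-1}^1K(z)K(z+x)q^2(t-hz)\,dz\Big)^2dx\,dt .
\end{aligned}$$
As $K$ is even, $\int K(z)K(z+x)\,dz=K_2(x)$. By bounded convergence the last expression tends to $\sigma^2/2$, which is the second part of (4.2). ∎

## 5. Proofs of Theorems 2.2 and 3.1

Again let $u_\epsilon\to u$. For any set $\Im$ we have $\beta(U,\Im)\ge\int\beta(U,S)\,d\mu-\mu(\Im^c)$. By (4.8), each lower bound therefore follows once the prior gives the alternatives probability tending to one, for all $v>u$ close to $u$.

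*Proof of Theorem 2.2.* The upper bound follows from (4.6).

For the lower bound we may assume that $q$ is a polynomial on $[0,1]$. Indeed, let $0<\tilde q\le q$ be a polynomial uniformly close to $q$. Adding independent noise with weight $(q^2-\tilde q^2)^{1/2}$ turns the model with weight $\tilde q$ into (1.1), so a lower bound for $\tilde q$ is also one for $q$. The alternatives do not involve $q$, while $u$ and the left side of (2.4) depend continuously on it.

By (4.9), $\lambda_j^{1/2}\phi_j=q\bar K_h(r^{1/2}\psi_j)$. So (4.7) becomes
$$\tilde S=\tau\sum_j\eta_j\,q^2\bar K_h(r^{1/2}\psi_j),\qquad\tau^2=2(v/u)\sigma^{-2}\rho h\,(1+o(1)).$$
By (2.4), $\rho=O(h^{2k})$ and $\tau^2=O(h^{2k+1})$. Hence $\|\tilde S\|^2\le C\tau^2\sum\lambda_j=O(\rho)\to0$.

Leibniz's rule shows that the operator $Gf=(q^2\bar K_h(r^{1/2}f))^{(k)}$ has kernel
$$h^{-k-1}\Big[q^2(t)K^{(k)}\Big(\frac{t-s}h\Big)+O(h)\Big]r^{1/2}(s)\,\chi\{|t-s|\le h\}.$$
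Its operator and Hilbert–Schmidt norms thus satisfy
$$\|G\|=O(h^{-k}),\qquad\|G\|_{HS}^2=h^{-2k-1}\Big(\int(K^{(k)})^2\int q^4r+o(1)\Big).$$
The series $\tau\sum\eta_jG\psi_j$ converges in mean square, and its sum is $\tilde S^{(k)}$ almost surely. Therefore
$$E\|\tilde S^{(k)}\|^2\le\tau^2\|G\|_{HS}^2,$$
$$\operatorname{Var}\|\tilde S^{(k)}\|^2=2\tau^4\sum_{i\ne j}\langle G\psi_i,G\psi_j\rangle^2\le2\tau^4\|G\|^2\|G\|_{HS}^2=O(h).$$
By (2.4) and Chebyshev's inequality, for $v$ close to $u$ there is $B'<B$ such that
$$\mu\big(W_2^{(k)}(B')\big)\to1.\tag{5.1}$$
This proves the lower bound. ∎

*Proof of Theorem 3.1.* Put $\langle f,g\rangle_h=\int r\,(\bar K_hf)(\bar K_hg)$, so that $\|f\|_h^2=T(h,f)\le C\|f\|^2$. By D1 the map $\theta\mapsto S_\theta$ is Lipschitz, and by D2 it is injective.

**Upper bound.** Let $S=S_\epsilon$ be the true signal. Write
$$\bar\theta=\bar\theta(S),\qquad g=S-S_{\bar\theta},\qquad\Delta=S_{\hat\theta}-S_{\bar\theta}.$$
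Let $\bar Z$ be the statistic $Z$ computed from $dY_\epsilon-S_{\bar\theta}\,dt$. Its law is that of $Z$ under $P_g$. With $\xi(t)=\epsilon\int K_h(t-s)q(s)\,dw(s)$ and $N(f)=\int r\,\xi\,\bar K_hf$, we have
$$\epsilon^2\sigma h^{-1/2}(\hat Z-\bar Z)=\|\Delta\|_h^2-2\langle g,\Delta\rangle_h-2N(\Delta).$$
The first two terms on the right are $o_P(M)$, because $\|\Delta\|^2=o_P(M)$ and $\|g\|_h^2\le M$.

For nonrandom $f$ we have $EN(f)^2\le C\epsilon^2\|f\|^2$. For all $f$ we have $|N(f)|\le C\|f\|\,\|\xi\|$, where $E\|\xi\|^2=O(\epsilon^2/h)$. Apply the first bound to the functions $\dot S_{\bar\theta,i}$ and the second to the remainder in D1. By D2 and (2.1),
$$N(\Delta)=|\hat\theta-\bar\theta|\,O_P(\epsilon)+|\hat\theta-\bar\theta|^{1+\omega/2}O_P(\epsilon h^{-1/2})=o_P(\epsilon h^{-1/4}M^{1/2})=o_P(M).$$
Thus $\hat Z=\bar Z+o_P(1+m(g))$. By (4.3) and (4.4), relation (4.5) holds for $\hat L_\epsilon$ with $m(g)$ in place of $m(S_\epsilon)$. Under the hypothesis $g=0$, and on $\Im_\epsilon(\Theta)$ we have $m(g)>u_\epsilon$. The assertion on the level, (2.3) and the upper bound follow as in Section 4.

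**Lower bound.** We use the prior $S_{\theta_0}+\tilde S$ and the following lemma, proved below.

**Lemma 5.1.** *The set $V=\{(S_\theta-S_{\theta_0})/\|S_\theta-S_{\theta_0}\|:\theta\ne\theta_0\}$ is precompact in $L_2(0,1)$.*

The operators $\bar K_h$ are uniformly bounded and converge strongly to the identity, hence uniformly on $V$. So for small $h$,
$$\inf_{f\in V}\|f\|_h\ge c.\tag{5.2}$$
For fixed $f$, the sum $\langle\tilde S,f\rangle_h=\epsilon\sum\eta_jb_j\lambda_j\langle\phi_j,f/q\rangle$ has second moment $O(\epsilon^2\max b_j^2)=O(\rho h)$, while $\|\tilde S\|_h^2=(v/u_\epsilon)\rho$. Hence $\langle\tilde S,f\rangle_h/\|\tilde S\|_h\to0$ in probability. These ratios are uniformly Lipschitz in $f$, so finite nets of $V$ and (5.2) give
$$\kappa:=\sup_{f\in V}\frac{|\langle\tilde S,f\rangle_h|}{\|\tilde S\|_h\|f\|_h}\to0\quad\text{in probability}.$$
It follows that, with probability tending to one,
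$$\inf_\theta\|S_{\theta_0}+\tilde S-S_\theta\|_h^2\ge(1-\kappa^2)\|\tilde S\|_h^2>\rho .$$
This proves the lower bound for $\Im_\epsilon(\Theta)$.

For the Sobolev statement, reduce to a polynomial $q$ as before; the set $V$ does not involve $q$. The minimizer $\tilde\theta$ for the signal $S_{\theta_0}+\tilde S$ satisfies $\|S_{\tilde\theta}-S_{\theta_0}\|_h\le2\|\tilde S\|_h\to0$. By (5.2), injectivity and compactness, $\tilde\theta\to\theta_0$ uniformly in the signs. Hence $S_{\tilde\theta}-S_{\theta_0}\to0$ in the Sobolev norm, and (5.1) completes the proof. ∎

*Proof of Lemma 5.1.* Since $\Theta$ is compact, it suffices to consider the elements of $V$ along a convergent sequence $\theta_n\ne\theta_0$. If the limit is not $\theta_0$, these elements converge.

Let $\theta_n\to\theta_0$, and apply D2 at the noise levels $\epsilon_n=\|S_{\theta_n}-S_{\theta_0}\|\to0$. For $S=S_\theta$ we have $h^{1/2}M=O(\epsilon^2)$. So $|\hat\theta-\theta|^{1+\omega/2}=o_P(\epsilon_n)$ under $P_{S_\theta}$, both for $\theta=\theta_0$ and for $\theta=\theta_n$.

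The likelihood ratio $dP_{S_{\theta_n}}/dP_{S_{\theta_0}}$ has second moment at most $\exp(\max_{[0,1]}q^{-2})$. By the Cauchy–Schwarz inequality, the estimate for $\theta_0$ therefore also holds under $P_{S_{\theta_n}}$. The triangle inequality gives $|\theta_n-\theta_0|^{1+\omega/2}=o(\epsilon_n)$.

By D1, the unit vectors $(S_{\theta_n}-S_{\theta_0})/\epsilon_n$ thus approach the finite-dimensional span of the functions $\dot S_{\theta_0,i}$. So they have a convergent subsequence. ∎

## References

[1] D. Banerjee and Z. Ma, Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

[2] P.J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** (1973) 1071–1095.

[3] J.H. Curtiss, A note on the theory of moment generating functions. *Ann. Math. Statist.* **13** (1942) 430–433.

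[4] M.S. Ermakov, Minimax detection of a signal in Gaussian white noise. *Theory Probab. Appl.* **35** (1990) 667–679.

[5] M.S. Ermakov, On asymptotic minimaxity of kernel-based tests. *ESAIM Probab. Stat.* **7** (2003) 279–312.

[6] M.S. Ermakov, On consistency and inconsistency of nonparametric tests. arXiv:1807.09076.

[7] Yu.I. Ingster, T. Sapatinas and I.A. Suslina, Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* **40** (2012) 1524–1549.

[8] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York, *Lecture Notes in Statist.* **169** (2003).

[9] S. Janson, Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* **4** (1995) 369–405.

[10] P. Ji and M. Nussbaum, Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

[11] A. Moitra and A.S. Wein, Precise error rates for computationally efficient testing. arXiv:2311.00289.
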